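# The Logarithmic Exponents of Consistent Classifiers in Semialgebraic PAC Learning

Claude

*Autonomous unpublished manuscript*

## 1 Definitions

Fix a concept space $\mathbb C$ of VC dimension $d$, a distribution $\mathcal D$ on $\mathcal X$, and a target $f\in\mathbb C$. Let $V_n$ be the set of classifiers in $\mathbb C$ that are consistent with $n$ i.i.d. examples, and let
$$R_n=\sup_{h\in V_n} er(h).$$
For $n\ge 2d$, with probability $1-\delta$,
$$R_n=O\Big(\frac{d\ln(n/d)+\ln(1/\delta)}{n}\Big)\tag{1}$$
(Vapnik, 1982). Hanneke (2009) refined this to
$$R_n=O\Big(\frac{d\ln(2+\theta_f)+\ln(1/\delta)}{n}\Big),\tag{2}$$
where $\theta_f$ is the disagreement coefficient; see also Giné and Koltchinskii (2006). Further refinements use local entropy and related quantities (Bshouty, Li, and Long, 2009; Hanneke, 2016; Zhivotovskiy and Hanneke, 2018). Hanneke and Xu (2024) classify concept spaces by the learning curves of consistent learners under their worst distributions.

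We ask which rates $R_n$ can actually have for one fixed space, distribution, and target. It has order $1/n$ for homogeneous linear separators on the uniform sphere (Balcan and Long, 2013). It has order $(\ln n)/n$ for intervals with an empty target under the uniform distribution. We determine the logarithmic exponents that occur in between, for all problems described by polynomial inequalities.

**Definition 1.** A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. The problem $(\mathbb C,\mathcal D,f)$ is *semialgebraic* if:

- $\mathbb C=\{h_w:w\in A\}$, where $A$ and $\{(w,x):h_w(x)=+1\}$ are semialgebraic;
- $\mathcal D$ is the image under a semialgebraic map of the uniform distribution on a bounded semialgebraic set of positive volume.

Such spaces have finite VC dimension (Goldberg and Jerrum, 1995). They include polynomial separators, decision trees, and ReLU networks, each of fixed size.

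Write $L_0=n$ and $L_{j+1}=\ln L_j$. Call $(a_1,\dots,a_k)\in\mathbb Q^k$ *admissible* if $1\le L_1^{a_1}\cdots L_k^{a_k}\le L_1$ for all large $n$.

Theorem 1 shows that, in a semialgebraic problem, either $\mathbb P(R_n=0)\to1$ or $nR_n$ has a rational exponent at every iterated logarithm. Theorem 2 shows that every admissible list of exponents occurs. For example, each of
$$\frac{\sqrt{\ln n}}{n},\qquad \frac{(\ln n)^{2/3}}{n\ln\ln n},\qquad \frac{\ln\ln\ln\ln n}{n}$$
is the exact rate of some semialgebraic problem, while $(\ln n)^{1/\sqrt2}/n$ and $e^{\sqrt{\ln\ln n}}/n$ are not. The closest analogue we know is the rationality of Bayesian learning coefficients (Watanabe, 2009), which concerns an integral over the parameters rather than a supremum.

## 2 Error Rates for Any Semialgebraic Problem

**Theorem 1.** *Let $(\mathbb C,\mathcal D,f)$ be semialgebraic. If the nonzero values of $er$ on $\mathbb C$ are bounded away from $0$, then $\mathbb P(R_n=0)\to1$. Otherwise there is a unique sequence of rational numbers $a_1,a_2,\dots$ such that, for every $k\ge1$,*
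$$R_n=\frac1n\,L_1^{a_1}\cdots L_{k-1}^{a_{k-1}}L_k^{a_k+o(1)},\tag{3}$$
*where $o(1)$ tends to $0$ in probability. Each $(a_1,\dots,a_k)$ is admissible.*

The first assertion follows from (1). For the second, a union bound gives a necessary condition for some classifier of a given error to be consistent. We show that this condition involves only orders of magnitude, and that it is nearly sufficient. If the rate were not of the form (3), we could deform the orders of magnitude so as to keep the condition and increase the error.

By pulling back, we may assume $\mathcal D$ is the uniform measure $\mu$ on a bounded semialgebraic set. The error region $F_w$ of $h_w$ is determined by the signs of finitely many polynomials in $(x,w)$. Replacing $w$ by the vector of its monomials, including $1$, makes these polynomials linear forms in $w$. Thus $F_w$ is defined for all $w\in\mathbb R^N$, and $\mathbb C$ corresponds to a semialgebraic set $A\subseteq\mathbb R^N\setminus\{0\}$.

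**Orders of magnitude.** Let $K$ be the hyperreals in a $(2^{\aleph_0})^+$-saturated nonstandard universe, and extend all standard objects to $K$. Write $a\lesssim b$ if $|a|\le C|b|$ for a standard $C$, write $a\asymp b$ if also $b\lesssim a$, and write $a\ll b$ if $a/b$ is infinitesimal. An internal function with only finite values has a standard bound. We use this without comment to make constants uniform.

The *magnitude* $[a]$ is the $\asymp$-class of $a$. The nonzero magnitudes form a divisible ordered group $\Gamma$. Define $\chi[a]=[\ln a]$ for $a\ge2$, and $\chi(\gamma^{-1})=\chi(\gamma)^{-1}$. Let $\mathcal K$ be the structure consisting of the ordered field $K$ with real constants, the group $(\Gamma,\chi)$, and the map $a\mapsto[a]$.

**Fact 1.** *$\mathcal K$ eliminates quantifiers. That is, every formula is equivalent to a Boolean combination of sign conditions on real polynomials and inequalities in $\Gamma$. The terms in these inequalities are built from group variables and magnitudes of real polynomials, using the group operations and $\chi$. The same holds with $\chi$ omitted. In particular, every real closed field $E$ with $\mathbb R\subsetneq E\subseteq K$ is an elementary substructure for formulas without $\chi$.*

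Without $\chi$, this is quantifier elimination for real closed valued fields (Cherlin and Dickmann, 1983; Mellor, 2006). Also, $(\Gamma,\chi)$ is a divisible centripetal contraction group, and such groups eliminate quantifiers (Kuhlmann, 1994). To combine the two, name the magnitudes of the polynomials by new group variables, eliminate the field quantifier by the first result, and eliminate the group quantifiers by the second.

The next lemma is a variant, with only nonnegative terms, of the volume theorem of Comte, Lion, and Rolin (2000).

**Lemma 1.** *For a semialgebraic family of sets $G_c$, the function $\mu(G_c)$ is within constant factors of a finite sum of terms $a(c)\prod_i\ln b_i(c)$, with $a\ge0$ and $b_i\ge2$ semialgebraic. Hence $[\mu(G_c)]$ is definable in $\mathcal K$.*

*Proof.* Start from the indicator function, and integrate one term in one variable $x$ at a time. We use the preparation theorem (van den Dries and Speissegger, 2002). After a finite semialgebraic partition, it writes any finitely many semialgebraic functions, within a factor $2$, as $a'(c)y^\alpha$. Here $\alpha$ is rational, $a'$ is semialgebraic, and $y=|x-x_0(c)|$ for a common semialgebraic $x_0$.

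We may thus assume that $y$ ranges over $(y_0(c),y_1(c))$ and that the integrand is $a'y^\alpha\prod_i\ln(b_i'y^{\beta_i})$, with $b_i'y^{\beta_i}\ge2$. If $y_1\le2y_0$, the integrand varies by a bounded factor. Otherwise substitute $\ell=\ln y$. The new integrand is $a'e^{(\alpha+1)\ell}$ times a product of affine functions of $\ell$, each of fixed slope and at least $\ln2$.

If $\alpha\ne-1$, its integral is comparable to its value at the endpoint where the exponential is larger. If $\alpha=-1$, its integral is comparable to $\ln(y_1/y_0)$ times its value at $y=\sqrt{y_0y_1}$. When $y_0=0$ and $a'\neq0$, finiteness forces $\alpha>-1$. In each case the required form is preserved. ∎

Fix an infinite integer $n$ and a standard $J\ge3$, and put $H=L_J$. Let $\Lambda_0$ be the $\mathbb Q$-span of $L_1,L_2,\dots$, and let $\Gamma_0=\{[e^v]:v\in\Lambda_0\}$. This is the magnitude group of the real closure $M_0$ of $\mathbb R(L_0,L_1,\dots)$. Let $M\supseteq M_0$ be maximal among real closed subfields of $K$ with magnitude group $\Gamma_0$.

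**Fact 2.** *We have $|M|\le2^{\aleph_0}$. For every nonzero $w\in K^N$ there is $U\in GL_N(M)$ with $Uw=(u_1,\dots,u_{N'},0,\dots,0)$, where the $u_i$ are positive and their magnitudes lie in distinct cosets of $\Gamma_0$.*

The size bound is Krull's inequality, since $\Gamma_0$ is countable. By saturation, pseudo-Cauchy sequences in $M$ have pseudolimits in $K$, so $M$ is maximally complete (Kaplansky, 1942). Hence the $M$-span of the coordinates of $w$ has a basis $u_i$ with $[\sum c_iu_i]=\max[c_iu_i]$ for all $c_i\in M$ (Baur, 1982). If two of the $u_i$ shared a coset, their leading terms could be cancelled, because $M\supseteq\mathbb R$.

**Scales and boxes.** A *scale* of length $m\ge0$ consists of $v_0,\dots,v_m\in\Lambda_0$ and signs $\epsilon_0,\dots,\epsilon_{m-1}$. It defines
$$\xi_0(y)=\ln y-v_0,\qquad \xi_{l+1}(y)=\ln(\epsilon_l\xi_l(y))-v_{l+1},\qquad \tau=\xi_m .$$
The function $\tau$ is a monotone bijection from an interval onto $K$. Call $y$ *regular* if $\xi_l(y)$ is infinite for all $l<m$. Call the scale *adapted* to $y$ if $\tau(y)\lesssim H$ and
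$$H\ll\xi_l(y)\lesssim\xi_l(y)-v\qquad\text{for all }l<m,\ v\in\Lambda_0 .$$

Every $y>0$ with $\ln y\lesssim n$ has an adapted scale. At stage $l$, stop if some $v_l$ makes $\xi_l\lesssim H$, and otherwise choose $v_l$ to minimize $[\xi_l]$. The minimum exists because only $L_1,\dots,L_{J-1}$ matter, and a finite-dimensional $\mathbb Q$-space contains finitely many magnitudes. Inductively $\xi_l\lesssim L_l$, so the process stops by stage $J$.

**Lemma 2.** *(i) Regularity, and the magnitude $[\tau(y)-\tau(y')]$ for regular $y,y'$, are definable in $\mathcal K$ from $[n]$. Adaptedness is expressed by a set of formulas in $[y]$ and $[n]$.*

*(ii) If the scale is adapted to $y$ and $\tau(y')-\tau(y)$ is infinitesimal, then $y'$ is regular.*

*Proof.* (i) The number $\xi_l$ is infinite with sign $\epsilon_l$ exactly when $[e^{\xi_l}]^{\epsilon_l}>[1]$. In that case $[\xi_l]=\chi([e^{\xi_l}]^{\epsilon_l})$ and $[e^{\xi_{l+1}}]=[\xi_l]/[e^{v_{l+1}}]$. This handles regularity and adaptedness. For differences, note that for $a>b>0$, the magnitude of $\ln a-\ln b$ is $[(a-b)/b]$ if $a\asymp b$, and is $\chi[a/b]$ otherwise. Apply this at each stage.

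(ii) We show by downward induction on $l<m$ that, for all $v\in\Lambda_0$, the number $\xi_l(y')-v$ is infinite and has the sign of $\xi_l(y)-v$. For $l=m-1$, this follows from adaptedness and $\xi_l(y')=(1+o(1))\xi_l(y)$. Suppose it holds for $l+1$. Then $\xi_l(y')$ is infinite, and for each $j$, the numbers $\xi_l(y')$ and $\xi_l(y)$ are both $\gg L_j$ or both $\ll L_j$. Every nonzero $v\in\Lambda_0$ has the magnitude of some $L_j$, so the claim holds for $l$. ∎

A *frame* consists of an invertible matrix $U$, an integer $N'$, and a scale for each pair $i<j\le N'$. When $Uw=(u_1,\dots,u_{N'},0,\dots,0)$ with all $u_i>0$, let $\tau_{ij}(w)$ be the value of the corresponding $\tau$ at $u_i/u_j$. The frame *fits* $w$ if, in addition, the $[u_i]$ lie in distinct cosets of $\Gamma_0$ and each scale is adapted to its ratio. Define the box and its core by
$$B_t(w)=\{w':Uw'\in(0,\infty)^{N'}\times\{0\}^{N-N'},\ |\tau_{ij}(w')-\tau_{ij}(w)|\le e^{-t}\ \forall i<j\},$$
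$$G_t(w)=\bigcap_{w'\in B_t(w)}F_{w'} .$$
The key condition is
$$n\mu(G_t(w))\lesssim t\qquad\text{for all }t\ge\ln H.\tag{4}$$

If the frame fits $w$, Lemmas 1 and 2 show that (4) is equivalent to a single formula of $\mathcal K$ in $U$, $w$, and $[n]$. The formula says the following. Enclose each $u_i/u_j$ strictly between two regular endpoints, and let $\delta$ be the least $\tau$-distance from a ratio to one of its endpoints. Then the core $G$ of the resulting semialgebraic box satisfies $n\mu(G)\lesssim\ln(H+1/\delta)$.

**Definition 2.** A *witness for $n$* consists of:

- positive $z_1,\dots,z_q$ with $\ln z_i\lesssim n$, whose magnitudes are multiplicatively independent over $\Gamma_0$;
- a point $w\in A$ with coordinates in the real closure $E$ of $M_0(z)$;
- a frame with matrix over $M_0$ that fits $w$ and satisfies (4).

Its *value* $\rho=n\mu(F_w)$ is required to satisfy $1\lesssim\rho\lesssim L_1^2$.

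**Lemma 3.** *If $r$ is positive, $r\gtrsim1$, and $\mathbb P(nR_n\ge r)$ is not infinitesimal, there is a witness for $n$ of value $\rho\gtrsim r$.*

*Proof.* We first find $w\in A$ with the following properties, where $C_0$ is a standard constant.

(a) $r/3\le n\mu(F_w)\le L_1^2$.

(b) For every polynomial $P$ over $M$, either $P(w)=0$ or $e^{-n}\le|P(w)|\le e^n$.

(c) For every frame over $M$ in which the $\tau_{ij}(w)$ are defined and lie in $[-H^2,H^2]$, we have $n\mu(G_t(w))\le C_0t$ for all $t\ge\ln H$.

By saturation, it suffices to treat finitely many polynomials and frames.

Let $A_\lambda\subseteq A$ be the set where each of these polynomials has absolute value in $\{0\}\cup[1/\lambda,\lambda]$. A VC class is totally bounded in $L^1(\mu)$. So for some $\lambda\in K$, every $w^\circ\in A$ has a $w\in A_\lambda$ such that $F_w\triangle F_{w^\circ}$ contains no ball of radius $n^{-3}$. This is a semialgebraic condition on $\lambda$ over $M$. We may therefore take $\lambda\in M$, and then $\lambda\le e^n$. A bounded semialgebraic set of bounded complexity has volume at most a constant times its inradius (Wongkew, 1993). Hence $\mu(F_w\triangle F_{w^\circ})\le n^{-2}$.

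For a fixed set $G$, the probability that the error region of some consistent classifier covers half of $G$ is at most $C_1e^{-c_1n\mu(G)}$. This follows from a Chernoff bound and (1) applied conditionally on $G$, a device used by Hanneke (2009) and by Kupavskii and Zhivotovskiy (2020).

For each frame and each integer $t\ge\ln H$, cut $[-H^2,H^2]$ into intervals of length at most $e^{-t}$. Prescribing an interval for each $\tau_{ij}$ gives at most $(3e^{3t})^{N^2}$ cells. Apply the preceding estimate to every cell whose core $G$ has $n\mu(G)\ge C_0t/2$. For large $C_0$, the sum of the failure probabilities over all cells and all $t$ is infinitesimal.

Choose a sample that avoids these failures and has $r\le nR_n\le L_1^2/2$, as (1) allows. Take a consistent $w^\circ$ with $n\mu(F_{w^\circ})\ge r/2$, and a nearby $w\in A_\lambda$. Then (a) and (b) hold. The cell of $w$ at level $\lceil t\rceil$ has a core $G$ with $G_t(w)\subseteq G\subseteq F_w$. If $n\mu(G)>C_0t$, then $F_{w^\circ}$ would cover half of $G$, which we have excluded. So (c) holds.

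By Fact 2 and (b), some frame over $M$ fits $w$, and (c) gives (4). Choose positive $z_1,\dots,z_q\in M(w)$ whose magnitudes form a rational basis for those of $M(w)$ modulo $\Gamma_0$. They are algebraically independent over $M$, so $q\le N$. By (b), $\ln z_i\lesssim n$.

It remains to move $U$ into $M_0$ and $w$ into $E$. By Fact 1, the required properties of $(U,w)$ follow from prescribing the signs and magnitudes of finitely many real polynomials in $(U,w)$. These properties include the values of $[u_i]$ and $[\rho]$. Call this prescription $\Phi(U,w)$. It does not involve $\chi$, and its parameters are magnitudes of elements of $E$.

Likewise, $\exists w\,\Phi(U,w)$ follows from prescribing the signs and magnitudes of finitely many real polynomials in $U$. The nonzero magnitudes here lie in $\Gamma_0$, so by Fact 1 some $U'$ over $M_0$ meets the prescription. By Fact 1 again, $\Phi(U',\cdot)$ has a solution over $E$. ∎

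**Deforming a witness.** Given a witness, let $\Lambda$ be the smallest $\mathbb Q$-subspace of $K$ that contains $\Lambda_0$, the $\ln z_i$, and $O(H)=\{\ell:\ell\lesssim H\}$, and that contains $\ln|\ell|$ whenever it contains an infinite $\ell$. It is finite-dimensional modulo $O(H)$. Indeed, the $i$th round of taking logarithms adds finitely many generators, and the new generators and new magnitudes are all $\lesssim L_i$.

Choose a basis of $\Lambda$ modulo $O(H)$ that contains $L_1,\dots,L_{J-1}$ and is *graded*: its members of any one magnitude are independent modulo elements of smaller magnitude. For each basis element $b$, take a number $s_b$ infinitely close to $1$. Define a linear map $\iota:\Lambda\to K$ as the identity on $O(H)$ and, in increasing order of magnitude, by
$$\iota b=s_b\,b\,\exp\big(\iota\ln|b|-\ln|b|\big).\tag{5}$$

**Lemma 4.** *For every infinite $\ell\in\Lambda$, the number $\iota\ell$ is infinite, has the sign of $\ell$, and satisfies $\ln|\iota\ell|=\iota\ln|\ell|+o(1)$.*

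*Moreover, suppose the logarithms of the entries of a positive tuple are within $O(1)$ of the $\iota$-images of the logarithms of $(L_0,\dots,L_p,z)$. Then the two tuples satisfy the same formulas of $\mathcal K$.*

*Proof.* The first claim is trivial for $\ell\lesssim H$, and we induct on the magnitude of $\ell$. The factor $\kappa=\exp(\iota\ln|\ell|-\ln|\ell|)$ depends only on $[\ell]$. If $H\lesssim\ell'\ll\ell$, then $\ln|\ell|-\ln|\ell'|$ is positive infinite, and by induction so is its image. Hence $\iota\ell'\ll\kappa\ell$. Since the basis is graded, $\iota\ell=(1+o(1))\kappa\ell$, and this is $\gg H$. This proves the first claim.

It follows that $[e^\ell]\mapsto[e^{\iota\ell}]$ preserves order and commutes with $\chi$. The entries of each tuple have independent magnitudes, so a nonzero real polynomial has a single dominant monomial, the same one at both tuples. Its sign is therefore preserved, and its magnitude is carried along by this map. Now apply Fact 1. ∎

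Every element of $E$ is a real semialgebraic function of some $(L_0,\dots,L_p,z)$. Evaluating the same functions at the new tuple transports the witness. By Lemma 1, $\ln\rho\in\Lambda$, and the logarithm of the new value is $\iota\ln\rho+O(1)$.

**Lemma 5.** *Suppose there is a witness for $n$ of value $\rho$. Take a scale adapted to $\rho$, and put $\Delta=|\xi_0(\rho)|/H$. If $n_1\lesssim n/H$, there is a standard $c>0$ such that $nR_{n_1}\ge c\rho e^\Delta$ with probability infinitely close to $1$.*

*Proof. A random classifier.* The numbers $\xi_l=\xi_l(\rho)$, $l<m$, have distinct magnitudes. By adaptedness, they can be included in the graded basis. Put $s_b=1$ for $b=L_1,\dots,L_{J-1}$, so that $\iota$ fixes $\Lambda_0$. Draw the other $s_b$ independently and uniformly, either all from $[1+1/H,1+2/H]$ or all from $[1-2/H,1-1/H]$.

If $m\ge1$, then (5) gives
$$\iota\xi_l=s_{\xi_l}\,\xi_l\exp(\iota\xi_{l+1}-\xi_{l+1}),\qquad \iota\xi_m=\xi_m .$$
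By downward induction, $|\iota\xi_l-\xi_l|\ge|\xi_l|/H\gg1$. The sign of this displacement depends only on which interval is used, and is opposite for the two intervals. Use the one that increases $\xi_0$. If $m=0$, then $\iota$ fixes $\ln\rho$ and $\Delta$ is finite, and either interval will do.

Each coordinate $u_i$ has the magnitude of an element of $M_0$ times a monomial $z^{b_i}$, with $b_i\in\mathbb Q^q$. The $b_i$ are distinct because the frame fits $w$. Choose $\beta\in\mathbb Q^q$ so that the numbers $\alpha_i=\langle b_i,\beta\rangle$ are distinct. Draw $\zeta$ uniformly from $[0,1]$, and obtain $W$ from $w$ by replacing $z$ with $\exp(\iota\ln z+\zeta\beta)$. By Lemma 4, every outcome $W$ lies in $A$, is fitted by the same frame, and satisfies (4). Also $\mu(F_W)$ is infinitesimal and $n\mu(F_W)\gtrsim\rho e^\Delta$. Below, $u_i$ denotes a coordinate of $UW$.

*Small values of linear forms.* We claim that, for nonzero $a\in K^{N'}$ and $0<\eta<1$,
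$$\mathbb P\Big(\big|\textstyle\sum_i a_iu_i\big|\le\eta\max_i|a_iu_i|\Big)\lesssim\eta^{1/N}.\tag{6}$$
Condition on the $s_b$. Differentiation in $\zeta$ corresponds to the derivation $\partial=\sum_i\beta_iz_i\,\partial/\partial z_i$ of $E$. An infinitesimal $\varepsilon\in E$ stays infinitesimal for all $\zeta$. By the mean value theorem, $\partial\varepsilon$ is infinitesimal for some $\zeta$, and hence, by Lemma 4, for all $\zeta$.

Now $u_i=c_iz^{b_i}(1+\varepsilon_i)$, with $c_i\in M_0$ and $\varepsilon_i$ infinitesimal. Thus $\partial^ju_i=(\alpha_i^j+o(1))u_i$ for each standard $j$. Normalize $g=\sum a_iu_i$ so that $\max|a_iu_i|\asymp1$. Its derivatives of order at most $N$ are bounded. By invertibility of the Vandermonde matrix, at every $\zeta$ some derivative of order less than $N$ is $\gtrsim1$. So $[0,1]$ splits into boundedly many intervals, on each of which one fixed derivative is $\gtrsim1$.

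If $|g^{(j)}|\gtrsim1$ on an interval and $j\ge1$, then the part where $|g|\lesssim\eta$ has length $\lesssim\eta^{1/j}$. This is van der Corput's sublevel estimate (Carbery, Christ, and Wright, 1999). The case $j=0$ is immediate, and (6) follows.

*Small intervals on a scale.* We claim that, for some standard $c_2>0$, every pair $i<j$ and every interval $I$ of length $\delta\le1$ satisfy
$$\mathbb P(\tau_{ij}(W)\in I)\lesssim H\delta^{c_2}.\tag{7}$$
Let $m$ and $\xi_l$ now refer to the scale of this pair. Let $I_l$ be the interval of values of $\xi_l$ corresponding to $I$, and put $\delta_l=\delta^{2^{l-m}}$.

If $|I_0|\le\delta_0$, apply (6) to a form with two terms. Otherwise there is $l<m$ with $|I_l|>\delta_l$ and $|I_{l+1}|\le\delta_l^2$. All points of $I_l$ then have magnitude $[X]$, where $X=|I_l|/|I_{l+1}|\ge1/\delta_l$.

By Lemma 4, $\xi_l(W)=\iota\xi_l(w)+O(1)$. By adaptedness, $\xi_l(w)$ has a nonzero coefficient on a basis element $b$ of its own magnitude that is not one of $L_1,\dots,L_{J-1}$. Condition on everything except $s_b$. Then $\iota\xi_l(w)$ is uniform on an interval of length $\asymp|\iota\xi_l(w)|/H$. If the event is possible at all, this length is $\asymp X/H$. Its conditional probability is therefore
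$$\lesssim H(|I_l|+1)/X\le2H\delta_l .$$
This proves (7).

*Boxes are rarely crossed.* We claim that, for standard $c_3,C_2>0$, every instance $x$ satisfies
$$\mathbb P\big(x\in F_W\setminus G_t(W)\big)\le e^{-c_3t}\qquad\text{for }t\ge t_0:=C_2\ln H.\tag{8}$$
It suffices to bound the probability that one fixed nonzero form $\sum a_iu_i$ has nonconstant sign on $B_t(W)$. Put $\eta=e^{-c_2t/3}$. Mark a geometric progression of ratio $1+\eta$ spanning $[\eta,1/\eta]$, which takes at most $\eta^{-2}$ marks. By (7), except with probability $\lesssim H\eta^{-2}e^{-c_2t}=H\eta$, no ratio $|a_iu_i/a_ju_j|$ with $i\ne j$ and $a_ia_j\ne0$ takes a marked value anywhere on the box.

Suppose this is so, and let $j$ maximize $|a_ju_j|$ at $W$. On the box, each $a_iu_i/|a_ju_j|$ keeps its sign, and it either stays below $\eta$ in absolute value or varies by a factor at most $1+\eta$. So their sum stays within $N\eta$ of its value at $W$. Its sign is therefore constant, unless the event in (6) occurs with $N\eta$ in place of $\eta$. This proves (8).

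*Second moment.* We finish with the second moment method for random coverings (Kahane, 1985). Let $W'$ be an independent copy of $W$, and let $t_l=2^lt_0$. Put
$$Y_0=n\mu(G_{t_0}(W)),\qquad Y_l=n\mu\big(G_{t_l}(W)\cap F_{W'}\setminus G_{t_{l-1}}(W')\big),\qquad Y=\sum_{l\ge0}Y_l .$$
Define $Y'$ by exchanging $W$ and $W'$. By (8), almost surely almost every $x\in F_W$ has a first $l$ with $x\in G_{t_l}(W)$. Comparing these first indices for $W$ and $W'$ gives
$$n\mu(F_W\cap F_{W'})\le Y+Y'.$$

By (4) and (8), $Y_l\le Ct_l$, and $\mathbb EY_l\le Ct_le^{-c_3t_l/2}$ for $l\ge1$. Let $l$ be the last positive index with $Y_l>2^{-l}$, or $0$ if there is none. Then $Y\le2Ct_l+1$. So for $0\le\lambda\lesssim1/H$, Markov's inequality gives
$$\mathbb Ee^{\lambda Y}\le e^{\lambda(2Ct_0+1)}+\sum_{l\ge1}2^lCt_l\,e^{-c_3t_l/2+\lambda(2Ct_l+1)}=1+o(1).$$

For a sample $S$ of size $n_1$, let
$$Z=\mathbb E_W\big[\mathbf 1[F_W\cap S=\emptyset]\,(1-\mu(F_W))^{-n_1}\big].$$
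Then $\mathbb EZ=1$, and by Cauchy–Schwarz,
$$\mathbb EZ^2\le\mathbb E\big(1+4\mu(F_W\cap F_{W'})\big)^{n_1}\le\mathbb Ee^{8(n_1/n)Y}=1+o(1).$$
Thus, with probability infinitely close to $1$, we have $Z>0$, and some outcome $W$ is consistent with $S$. ∎

*Proof of Theorem 1.* Assume that $er$ takes arbitrarily small positive values. For standard $\eta\in(0,1)$, let
$$r_\eta(n)=n\inf\{x:\mathbb P(R_n\le x)\ge1-\eta\}.$$
Let $n$ be infinite. By (1), $r_\eta\lesssim L_1$.

By Lemma 1, the set of magnitudes $[\mu(F_w)]$, $w\in A$, is definable using only real constants. It contains a nonzero infinitesimal magnitude, so by Fact 1 it contains all of them. For every positive infinite $\omega$, there is thus a classifier with error $\asymp1/(n\omega)$. It is consistent with probability infinitely close to $1$. Hence $r_\eta\gtrsim1$.

Fix $k$ and take $J=k+2$. Lemma 3 gives a witness for $n$ of value $\rho\gtrsim r_\eta$. Put $n'=\lceil nH\rceil$, and apply Lemma 4 with $s_{L_1}=\ln n'/\ln n$ and all other $s_b=1$. This $\iota$ fixes every element $\ll L_1$. Also $L_j(n')\asymp L_j(n)$ for $j\ge1$. We therefore obtain a witness for $n'$ of value $\asymp\rho$.

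Apply Lemma 5 to this witness, with $n_1=n$. For every standard $\eta'\in(0,1)$, we get
$$r_{\eta'}\gtrsim\rho e^\Delta/H\gtrsim r_\eta e^\Delta/H.\tag{9}$$
Taking $\eta'=\eta$ shows that $e^\Delta\lesssim H$ and $\rho\lesssim Hr_\eta$. By the definition of $\Delta$, it follows that $\ln r_\eta$ is within $O(H\ln H)$ of $\Lambda_0$. Since $\ln r_\eta\lesssim L_2$ and $H\ln H\ll L_{k+1}$,
$$\ln r_\eta(n)=a_1L_2+\dots+a_kL_{k+1}+o(L_{k+1})\tag{10}$$
for some rational $a_1,\dots,a_k$. These do not depend on $\eta$, by (9) and its counterpart with $\eta,\eta'$ exchanged.

They also do not depend on the infinite integer $n$. Suppose this is known for $a_1,\dots,a_{k-1}$, and consider the standard sequence
$$\varphi(n)=\Big(\ln r_\eta(n)-\sum_{j<k}a_jL_{j+1}\Big)\Big/L_{k+1}.$$
By (10), it is bounded and all its limit points are rational. Since $R_n$ is nonincreasing, $\varphi(n+1)\le\varphi(n)+o(1)$, so the limit points form an interval. That interval must be a single point.

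Thus (10) holds as $n\to\infty$ for every quantile, which gives (3). Uniqueness is clear, and admissibility follows from $1\lesssim r_\eta\lesssim L_1$. ∎

## 3 Attaining Every Admissible Rate

In this section all quantities are standard, and $\asymp$ means equality up to constant factors.

**Theorem 2.** *Let $(a_1,\dots,a_k)$ be admissible, and put $\psi(n)=L_1^{a_1}\cdots L_k^{a_k}$. There is a semialgebraic problem, with $\mathcal D$ uniform on a finite union of cubes, such that the following holds. For every $\delta>0$ there is a $C$ such that, for all large $n$, with probability at least $1-\delta$,*
$$\frac{\psi(n)}{Cn}\le R_n\le\frac{C\psi(n)}{n}.$$

*Proof.* Choose an integer $B\ge1+2\sum_jj|a_j|$, and put $B_j=5^{k-j}B$, so that $\sum_{i>j}B_i\le B_j/4$. Let $Q$ be a sufficiently large integer. The parameters are $z_0\ge z_1\ge\dots\ge z_k\ge3$ and a translation $t$. Write
$$s=z_0^{-Q},\quad \ell_j=\ln z_{j-1},\quad q_j=\ell_j/z_j,\quad D_j=\max(q_j,1/q_j),\quad \sigma_j=s\prod_{i\le j}q_i^{B_i}.$$

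For $p\in\mathbb N^k$, take a unit cube with coordinates $x_0$ and $x_{j,i}$, $1\le i\le p_j$. Let
$$S_p(y)=\Big\{x:\ x_{j,i}\ge1/z_{j-1}\ \ \forall j,i,\quad x_0\prod_{j,i}x_{j,i}\le y\prod_jz_j^{-p_j}\Big\}.$$
If $yz_0^{\sum p_j}\le1$, integrating first in $x_0$ shows that this set has volume $y\prod_jq_j^{p_j}$. A classifier is positive on $2k+1$ pieces, each in its own cube:

- For each level $j\le k$ there are two *anchors* $S_p(s)$, with $p=(B_1,\dots,B_{j-1},0,\dots,0)$ and $p=(B_1,\dots,B_{j-1},2B_j,0,\dots,0)$. The larger has volume $\sigma_jD_j^{B_j}$.
- There is one *movable piece* $S_{(B_1,\dots,B_k)}\big(\sqrt s\prod_jz_j^{a_j}\big)\times[t,t+\sqrt s)$, where $0\le t\le1-\sqrt s$. It has volume $\sigma_k\prod_jz_j^{a_j}$.

For large $Q$, all these volumes lie in $[s^2,\sqrt s]$. Pad the cubes to a common dimension, make them disjoint, and let $\mathcal D$ be uniform on their union. Add the all-negative classifier as the target. The resulting problem is semialgebraic.

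*Lower bound.* Take $s=\eta/n$ for a small constant $\eta$, and take $z_j=\ell_j$ for every $j\ge1$. Then $z_j\asymp L_j$ and each anchor has volume $s$. So the sample misses all anchors with probability at least $1-\eta$.

The movable piece has volume $\asymp\eta\psi(n)/n$, which is at most $L_1/(4n)$ for small $\eta$. It has at least $\sqrt n$ disjoint translates. Each is missed with probability at least $n^{-1/3}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some translate is missed with probability tending to $1$.

*Upper bound.* By (1), it suffices to consider classifiers with error between $1/n$ and $n^{-1/2}$. For these, $\ell_1\asymp L_1$. Let the largest anchor have level $i$ and volume $v$. For $j<l$ we have $D_l\le z_j$. So for $j<i$,
$$\sigma_jD_j^{B_j}\le v\le\sigma_j\prod_{j<l\le i}D_l^{2B_l}\le\sigma_jz_j^{B_j/2}.$$
Hence $D_j\le\sqrt{z_j}$, which gives $\ell_{j+1}=\ln z_j\asymp\ln\ell_j$. By induction, $\ell_j\asymp L_j$ for all $j\le i$, with constants independent of the classifier.

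Suppose $v\ge\lambda/n$. Then, for a constant $c>0$, the largest anchor contains the set
$$\Big\{x:\ x_{j,l}\ge e^{-cL_j}\ \ \forall j,l,\quad x_0\prod_{j,l}x_{j,l}\le\frac{c\lambda}{n\prod_jL_j^{p_j}}\Big\}.$$
This set has volume $\asymp\lambda/n$ and does not depend on the parameters. There are only $2k$ such sets. So with probability at least $1-2ke^{-c'\lambda}$, every consistent classifier under consideration has $v<\lambda/n$.

It remains to bound the movable piece. Let $D=\max_jD_j$. The level at which this maximum is attained gives $v\ge\sigma_kD^{3B/4}$. Also $|\ln(z_1/L_1)|\le\ln D+O(1)$. Since $\ln$ is $1$-Lipschitz on $[1,\infty)$,
$$|\ln(z_{j+1}/L_{j+1})|\le\ln D+|\ln(z_j/L_j)|.$$
Therefore $\prod_jz_j^{a_j}=O(\psi(n)D^{B/2})$, and the movable piece has volume $O(\psi(n)v)$. The total error is $O(\lambda\psi(n)/n)$. ∎

In all these examples, the translates of the movable piece make both the disagreement coefficient and the local packing numbers polynomial in $n$. So (2) gives only $O((\ln n)/n)$, even when the true rate is $1/n$.

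## 4 Specializing to Particular Spaces and Algorithms

Theorem 1 extends to densities that are not themselves semialgebraic.

**Corollary 1.** *Let $\mathbb C$ consist of the classifiers computed by a fixed neural network architecture with piecewise polynomial activations, each with finitely many pieces. Let $\mathcal D$ be supported on a bounded semialgebraic set, with a density bounded above and away from $0$ there. Then the conclusion of Theorem 1 holds for every target $f\in\mathbb C$, and the exponents do not depend on the density.*

*Proof.* The space is semialgebraic. Let $\mu$ be uniform on the support, so that $c\mu\le\mathcal D\le\mu/c$ for some $c>0$. A sample of size $n$ from either measure can be coupled to contain a sample of size $\lfloor cn/2\rfloor$ from the other, with probability tending to $1$. Errors under the two measures differ by a factor at most $1/c$. Neither change affects (3). ∎

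Hanneke (2009) proposed analyzing a consistent algorithm through a smaller space $\mathbb C_f$ that contains its output. When $\mathbb C_f$ is semialgebraic and contains $f$, Theorem 1 applies to it. So for a semialgebraic distribution, the best bound obtainable from that information alone is also described by Theorem 1.

Together, Theorems 1 and 2 determine the possible lists $(a_1,\dots,a_k)$ for every $k$. We have not proved that the sequence in Theorem 1 is eventually zero, or that its $o(1)$ can be replaced by a constant factor. Both statements hold for the problems in Theorem 2, and we conjecture that they hold in general.
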